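# Optimal Online Column Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Column subset selection summarizes a data matrix by the span of a few of its own columns. Offline, about $k/\varepsilon$ columns are necessary and sufficient to come within a factor $1+\varepsilon$ of the best rank-$k$ error. When columns arrive one at a time and must be kept or discarded for good, the right number has been unknown: the best upper bound is $O(\frac{k}{\varepsilon}\log n\log^2\kappa)$ for $n$ columns with condition number $\kappa$. We give a deterministic rule that keeps $O(\frac{k}{\varepsilon}\log 2\kappa)$ columns and is accurate after every arrival, and we prove that every randomized algorithm needs $\Omega(\frac{k}{\varepsilon}\log(\varepsilon\kappa))$. We then identify the leading constant. If the squared Frobenius norm is at most $\Delta$ times a given error floor, the minimax expected number of columns for rank-$k$ approximation is $(1+o(1))\frac{k}{\varepsilon}(1+\ln\Delta)$ as $\varepsilon\to0$, uniformly in $k$ and $\Delta$. For a kernel matrix $K$, the deterministic rule gives a Nyström approximation with spectral error below $\theta$ from at most $2e\ln\det(I+K/\theta)$ landmarks.

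## 1 Introduction

Many learning methods represent a dataset through a small set of its own examples. The Nyström method (Williams and Seeger, 2001) and sparse kernel regression (Engel et al., 2004) are standard cases. The underlying problem, column subset selection, is well understood offline. Projecting onto $k/\varepsilon+k$ well-chosen columns gives at most $1+\varepsilon$ times the error of rank-$k$ PCA, and the leading term cannot be improved (Guruswami and Sinop, 2012).

In sequential applications, an example must often be kept or discarded when it appears. Bhaskara et al. (2019) studied this *online* problem and achieved relative error with $O(\frac{k}{\varepsilon^2}\log n\log^2\kappa)$ columns. Braverman et al. (2020) improved the bound to $O(\frac{k}{\varepsilon}\log n\log^2\kappa)$, with an approximation of rank $k$. Both algorithms are randomized.

This leaves three logarithmic factors between the online upper bound and the offline lower bound. It has remained unclear which of them are a real cost of irrevocable decisions, and whether randomness is needed.

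We show that exactly one logarithm is necessary and that a deterministic algorithm attains it. Our framework controls the residual by a growing threshold and charges each selected column to a log-determinant. Two selection rules fit into it. Residual sampling attains the optimal leading constant for the rank-$k$ error in expectation. A deterministic barrier rule attains the optimal order for the rank-$k$ error, and the optimal leading constant for the error of projecting onto all selected columns.

Finally, we prove matching lower bounds. In the regime specified in Corollary 3, being online multiplies the offline count $k/\varepsilon$ by $1+\ln\rho$, where $\rho$ is the factor by which the optimal error grows along the stream.

## 2 Problem Setting

**Notation.** For a positive semidefinite (PSD) matrix $A$, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its eigenvalues, padded with zeros. Write $\mathrm{head}_j(A)=\sum_{i\le j}\lambda_i(A)$ and $\mathrm{tail}_j(A)=\operatorname{tr}A-\mathrm{head}_j(A)$. The spectral norm is $\|\cdot\|$. We set $L(A,\theta)=\ln\det(I+A/\theta)$ and $L(A,\infty)=0$. Throughout, $k\ge1$ is an integer and $\varepsilon\in(0,1]$.

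### 2.1 Online Selection

Columns $x_1,\dots,x_n\in\mathbb R^d$ arrive in order. Let $X_t=[x_1,\dots,x_t]$ and $C_t=X_tX_t^\top$. By the Eckart–Young theorem, the best rank-$k$ error at time $t$ is $\mathrm{OPT}_t=\mathrm{tail}_k(C_t)$.

After seeing $x_t$, the algorithm sets $S_t=S_{t-1}\cup\{t\}$ or $S_t=S_{t-1}$, starting from $S_0=\emptyset$. Let $P_t$ be the orthogonal projector onto the span of the selected columns, and put

$$Q_t=I-P_t,\qquad M_t=P_tC_tP_t,\qquad N_t=Q_tC_tQ_t .$$

Two errors are standard. The **projection error** is $\mathrm{proj}_t=\|Q_tX_t\|_F^2=\operatorname{tr}N_t$. The **rank-$j$ error** is the error of the best subspace of dimension at most $j$ inside the selected span:

$$\mathrm{err}_{t,j}=\operatorname{tr}C_t-\mathrm{head}_j(M_t)=\mathrm{proj}_t+\mathrm{tail}_j(M_t). \tag{1}$$

Thus upper bounds are stronger when stated for $\mathrm{err}_{t,k}$, and lower bounds are stronger when stated for $\mathrm{proj}_t$.

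### 2.2 Accuracy and Scale

Fix an error floor $\xi>0$ and let $\tau_t=\max\{\mathrm{OPT}_t,\xi\}$. An error at time $t$ is **$\varepsilon$-accurate** if it is at most $\mathrm{OPT}_t+\varepsilon\tau_t$. The floor is needed only to state sharp constants, and Corollary 1 removes it. We measure the range of a stream by

$$\rho=\frac{\tau_n}{\xi},\qquad \Delta=\max\Big\{1,\frac{\|X_n\|_F^2}{\xi}\Big\},\qquad \kappa=\frac{\|X_n\|}{\sigma},$$

where $\sigma$ is the smallest nonzero singular value of any prefix $X_t$. Note that $\rho\le\Delta$. The ratio $\kappa$ is the *online condition number*.

> **Objective.** Find the smallest number of columns with which an online algorithm can be $\varepsilon$-accurate.

### 2.3 Desiderata

**Ordered components.** The Rayleigh–Ritz method extracts approximate principal directions from the selected span by diagonalizing $M_t$. The first $j$ of them have error $\mathrm{err}_{t,j}$. A user may want to choose both $t$ and $j$ after the selections have been made.

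> **Desideratum.** One run should control every rank at every time.

**Adaptive streams.** In bandits and active learning, future inputs depend on earlier selections. A guarantee for streams fixed in advance does not cover this case.

> **Desideratum.** The bounds on accuracy and size should hold on every run.

## 3 Thresholded Selection Framework

Both rules take thresholds $0<\theta_1\le\theta_2\le\cdots$, where $\theta_t$ is available once $x_t$ has arrived. The **standard thresholds** are $\theta_t=\varepsilon\tau_t/k$. This section gives the two building blocks that the rules share.

### 3.1 From Residuals to Ordered Components

The first block reduces accuracy at all ranks to a bound on the residual.

**Lemma 1** (Proof in Appendix C). *Let $(\lambda_i,v_i)$ be the ordered eigenpairs of $C_t$. For every $j\le d$,*

$$\mathrm{err}_{t,j}-\mathrm{tail}_j(C_t)\ \le\ \sum_{i\le j}\lambda_i\,v_i^\top Q_tv_i\ \le\ j\,\|N_t\| .$$

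### 3.2 From Information Gain to Column Counts

The second block bounds the quantity to which selections are charged.

**Definition 1** (Online information gain). Let

$$\ell_t=x_t^\top(C_{t-1}+\theta_tI)^{-1}x_t,\qquad \mathcal G=\sum_{t=1}^n\ln(1+\ell_t).$$

Set $\theta_{n+1}=\infty$. Since $\ln(1+\ell_t)=L(C_t,\theta_t)-L(C_{t-1},\theta_t)$, we have

$$\mathcal G=\sum_{t=1}^n\big[L(C_t,\theta_t)-L(C_t,\theta_{t+1})\big]. \tag{2}$$

For a constant threshold $\theta$, this equals $L(C_n,\theta)$.

**Lemma 2** (Proof in Appendix C). *Suppose PSD matrices $A_t$ satisfy $\mathrm{tail}_j(A_t)\le a\theta_t$ for all $t$. Then*

$$\sum_{t=1}^n\big[L(A_t,\theta_t)-L(A_t,\theta_{t+1})\big]\le a+(a+j)\ln\frac{\theta_n}{\theta_1}+j\ln\Big(1+\frac{\mathrm{head}_j(A_n)}{j\theta_n}\Big).$$

*In particular, the standard thresholds give*

$$\mathcal G\le\frac k\varepsilon(1+\ln\rho)+k\ln\frac{2\Delta}{\varepsilon}. \tag{3}$$

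## 4 Selection Rules

Both rules examine the residual $r_t=Q_{t-1}x_t$ and its relative size $p_t=\|r_t\|^2/\theta_t$. A column with $r_t=0$ is always discarded. Appendix A discusses related work in more detail.

### 4.1 Residual Sampling

> **Sampling rule.** Keep $x_t$ with probability $p_t/(1+p_t)$.

**Theorem 1** (Proof in Appendix D). *For a fixed stream and nonrandom thresholds, the sampling rule satisfies*

$$\mathbb E\,Q_t\preceq(I+C_t/\theta_t)^{-1},\qquad \mathbb E\,\mathrm{err}_{t,j}\le\mathrm{tail}_j(C_t)+j\theta_t,\qquad \mathbb E|S_n|\le\mathcal G$$

*for all $t$ and $j$. With the standard thresholds, the expected rank-$k$ error is $\varepsilon$-accurate and $\mathbb E|S_n|$ is bounded by (3).*

**Connection to adaptive sampling.** The rule is a variant of the residual-based sampling of Bhaskara et al. (2019). With the particular probability $p/(1+p)$, the expected update of $Q_t$ is exactly the update of a ridge resolvent. A concavity argument like that of Chen et al. (2025) then avoids matrix concentration and the $\log n$ factor that comes with it.

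### 4.2 Barrier Selection

The deterministic rule maintains $N_t\prec\theta_tI$. It keeps a column if the residual is large, or if it points where $N_{t-1}$ is already close to the threshold. Fix $\gamma>1$ and define

$$q_t=r_t^\top(\theta_tI-N_{t-1})^{-1}r_t .$$

> **Barrier rule.** If $r_t\neq0$, keep $x_t$ exactly when $q_t\ge\gamma p_t/(1+\gamma p_t)$.

#### 4.2.1 Optimal Order

**Theorem 2** (Proof in Appendix E.1). *For every stream and all nondecreasing positive thresholds, the barrier rule maintains $N_t\prec\theta_tI$. Hence $\mathrm{err}_{t,j}\le\mathrm{tail}_j(C_t)+j\theta_t$ for all $t$ and $j$. With $\gamma=e$, it keeps at most $2e\,\mathcal G$ columns.*

*Proof Sketch.* The rule greedily minimizes $-\ln\det(I-N_t/\theta_t)+|S_t|\ln\gamma$. One of the two actions always increases this quantity by at most $\ln(1+\gamma p_t)$, and the invariant gives $p_t\le2\ell_t$.

Theorem 2 meets both desiderata. A short initial phase also removes the floor $\xi$.

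**Corollary 1** (Proof in Appendix E.2). *There is a deterministic algorithm that, given only $k$ and $\varepsilon$, maintains $\mathrm{err}_{t,k}\le(1+\varepsilon)\mathrm{OPT}_t$ for all $t$ and keeps $O(\frac k\varepsilon\log2\kappa)$ columns.*

**Connection to kernel methods.** Let the $x_t$ be feature vectors with kernel matrix $K_t=X_t^\top X_t$. The Nyström approximation with landmarks $S_t$ is $\widetilde K_t=X_t^\top P_tX_t$, and $K_t-\widetilde K_t$ has the same nonzero eigenvalues as $N_t$. Both $p_t$ and $q_t$ depend only on inner products. Theorem 2 with a constant threshold therefore gives the following.

**Corollary 2.** *For every PSD kernel, every $\theta>0$ and every input sequence, possibly chosen adaptively, the barrier rule with $\gamma=e$ maintains*

$$0\preceq K_t-\widetilde K_t\prec\theta I,\qquad |S_t|\le2e\ln\det(I+K_t/\theta).$$

#### 4.2.2 Optimal Leading Constant

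By (1), the projection error is smaller than the rank-$k$ error by $\mathrm{tail}_k(M_t)$. We can spend this surplus on larger thresholds:

$$\theta_t=\frac{\varepsilon\tau_t+\mathrm{tail}_k(P_{t-1}C_tP_{t-1})}{k}. \tag{4}$$

**Theorem 3** (Proof in Appendix E.3). *Let $\eta\in(0,1]$. With $\gamma=1+\eta$ and the thresholds (4), the projection error of the barrier rule is $\varepsilon$-accurate at all times, and*

$$|S_n|\le(1+\eta)\frac k\varepsilon(1+\ln\rho)+\frac{66\,k}{\eta}\ln\frac{2\Delta}{\varepsilon}.$$

*Proof Sketch.* We subtract the linear term $\operatorname{tr}N_t/\theta_t$ from the barrier. A discarded column then raises the potential by at most $\eta p_t$. A kept column lowers it by $\ln(1+\eta)$, up to a correction for the energy it captures. Captured energy raises the thresholds (4), which limits the total correction to $O(k\log(2\Delta/\varepsilon))$.

**Remark 1.** As stated, the rules store $C_t$. At the cost of constant factors, Theorem 2 with the standard thresholds needs only $O(d(k/\varepsilon+|S_n|))$ memory (Appendix E.4).

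## 5 Lower Bounds

The lower bounds apply to randomized algorithms with unlimited memory and computation. The algorithm may know $n$, $d$, $\xi$ and the range parameters, and it has to be accurate only at the end of the stream.

### 5.1 Hard Streams

**Theorem 4** (Proof in Appendix F.1). *Let $\Delta\ge1$. Suppose an algorithm's expected rank-$k$ error is $\varepsilon$-accurate on all streams with $\|X_n\|_F^2\le\Delta\xi$. Then on one such stream,*

$$\mathbb E|S_n|\ge(1-5\varepsilon^{1/4})\,\frac k\varepsilon(1+\ln\Delta).$$

**Theorem 5** (Proof in Appendix F.2). *Let $\rho\ge1$ and $\delta\in(0,\frac12]$. Consider the streams with $\tau_n\le\rho\xi$ and $\ln\Delta\le\frac2\delta\ln(\frac1\delta)(1+\ln\rho)$. Suppose that on each of them an algorithm's projection error is $\varepsilon$-accurate with probability at least $\pi$, or in expectation (in which case set $\pi=1$). Then on one of them,*

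$$\mathbb E|S_n|\ge(\pi-5\delta)\,\frac k\varepsilon(1+\ln\rho).$$

*Moreover, there is an absolute constant $c_0$ such that, for $\pi\ge\frac23$ and $\kappa\ge c_0/\varepsilon$, streams of online condition number at most $\kappa$ require $\Omega(\frac k\varepsilon\log(\varepsilon\kappa))$ columns in expectation.*

### 5.2 The Optimal Number of Columns

By the *minimax size* of a class of streams, we mean the smallest worst-case value of $\mathbb E|S_n|$ among algorithms whose expected error is $\varepsilon$-accurate on that class. The length and dimension are unrestricted.

**Corollary 3.**

1. *For relative error $1+\varepsilon$ and online condition number at most $\kappa$, where $\kappa\ge c_0/\varepsilon^2$, the minimax size is $\Theta(\frac k\varepsilon\log\kappa)$. This holds for both errors, with or without randomness.*
2. *For the rank-$k$ error and $\|X_n\|_F^2\le\Delta\xi$, the minimax size divided by $\frac k\varepsilon(1+\ln\Delta)$ lies between $1-5\varepsilon^{1/4}$ and $1+\varepsilon\ln(e/\varepsilon)$.*
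3. *Consider the projection error on streams with range parameters at most $\rho$ and $\Delta$, and put $R=\ln\Delta/(1+\ln\rho)$. If $R\to\infty$ and $\varepsilon R\to0$, the minimax size is $(1+o(1))\frac k\varepsilon(1+\ln\rho)$, with or without randomness.*

*Proof.* Part 1 combines Corollary 1 with Theorem 5. Part 2 combines Theorems 1 and 4, using $\rho\le\Delta$. For part 3, use Theorem 3 with $\eta^2=\varepsilon R+\varepsilon\ln(2/\varepsilon)$, and Theorem 5 with $\delta\to0$ slowly enough that $\frac2\delta\ln\frac1\delta\le R$. ∎

## 6 Conclusion and Future Work

Irrevocable selection costs one logarithm of the dynamic range, and the length of the stream plays no further role. A log-determinant barrier attains this order deterministically, and residual sampling attains the exact leading constant.

Two questions remain. First, for deterministic algorithms and the rank-$k$ error, our bounds place the constant in front of $\frac k\varepsilon(1+\ln\Delta)$ only between $1$ and $2e$. Second, we have not determined the exact joint dependence on $\rho$ and $\Delta$ when $\ln\Delta$ exceeds $(1+\ln\rho)/\varepsilon$, where the second term of (3) dominates.

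---

# Appendix

## A Additional Discussion on Related Work

**Offline selection.** The columns in our hard blocks, a shared direction plus private noise, come from the offline lower bounds of Deshpande and Vempala (2006) and Boutsidis et al. (2014). For a determinantal sample, the expected residual projector equals $(I+C/\theta)^{-1}$ (Dereziński et al., 2020). Theorem 1 shows that a one-pass rule does at least as well. Chen et al. (2025) use concavity and monotonicity of an expected update to analyze randomly pivoted Cholesky, and we apply that idea to a different update.

**Online selection.** Sampling in proportion to the current error goes back to Meyerson (2001). The two bounds in Section 1 are quoted from Theorem 1.4 of Braverman et al. (2020) and the comparison that follows it. That paper phrases $\kappa$ through windows of consecutive vectors. The nonzero columns of our hard streams are linearly independent, so Theorem 5 holds under that convention too.

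Cohen et al. (2020) bound online ridge leverage scores by a log-determinant and prove a lower bound for spectral approximation using blocks of geometrically growing scale. We use both ideas. They also give a randomized online version of the barrier method of Batson et al. (2012), which avoids the logarithmic oversampling of matrix concentration. Our barrier rule is deterministic, assigns no weights, and uses a single barrier on the residual. For kernels, the sampling method of Calandriello et al. (2017) keeps a logarithmic factor more landmarks than Corollary 2.

**Neighboring problems.** Online PCA (Boutsidis et al., 2015) allows directions that are not input columns, so our lower bounds do not apply to it. Woodruff and Yasuda (2023) treat online subset selection for other losses, and Woodruff and Zhou (2026) study how much a rank-$k$ solution must change over time. A factor of the form $1+\ln(\text{range})$ also governs online knapsack (Zhou et al., 2008).

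## B Matrix Background

We use the following standard facts (Horn and Johnson, 2012).

**(F1)** $\mathrm{head}_j(A)$ is the maximum of $\sum_{i\le j}z_i^\top Az_i$ over orthonormal $z_i$. For PSD $C$ and a projector $P$, each eigenvalue of $PCP$ is nondecreasing in $C$ and in $P$. If $P'$ extends $P$ by at most one dimension, then $\lambda_{i+1}(P'CP')\le\lambda_i(PCP)$.

**(F2)** Let $A\succ0$ and $q=r^\top A^{-1}r$. Then $\det(A\pm rr^\top)=(1\pm q)\det A$. Also, $A-rr^\top\succ0$ exactly when $q<1$, and in that case $r^\top(A-rr^\top)^{-1}r=q/(1-q)$.

**(F3)** Let $I+A\succ0$, let $u$ be a unit vector, and put $U=I-uu^\top$. Cramer's rule in a basis containing $u$ gives

$$\det(I+UAU)=\det(I+A)\cdot u^\top(I+A)^{-1}u .$$

**(F4)** If $h$ is concave on $[0,\infty)$ with $h(0)=0$, then $\operatorname{tr}h(C_t)\le\operatorname{tr}h(M_t)+\operatorname{tr}h(N_t)$. To see this, join an eigenbasis of $M_t$ in the range of $P_t$ with an eigenbasis of $N_t$ in the range of $Q_t$. Then sum Jensen's inequality $z^\top h(C_t)z\le h(z^\top C_tz)$ over this basis.

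## C Proofs for the Framework

**Proof of Lemma 1.** Drop the index $t$. Let $z_i$ be the right singular vectors of $X$, so that $Xz_i=\sqrt{\lambda_i}\,v_i$, and omit terms with $\lambda_i=0$. Then

$$\mathrm{head}_j(C)=\sum_{i\le j}\|PXz_i\|^2+\sum_{i\le j}\|QXz_i\|^2 .$$

By (F1), the first sum is at most $\mathrm{head}_j(X^\top PX)=\mathrm{head}_j(M)$. Each term of the second sum equals $\lambda_iv_i^\top Qv_i$ and is at most $\|QX\|^2=\|N\|$. Now apply (1). ∎

**Proof of Lemma 2.** For $\theta\ge\theta_t$,

$$-\frac{\partial L(A_t,\theta)}{\partial\ln\theta}=\sum_i\frac{\lambda_i(A_t)}{\lambda_i(A_t)+\theta}\le j+a .$$

So the terms with $t<n$ sum to at most $(a+j)\ln(\theta_n/\theta_1)$. The last term is $L(A_n,\theta_n)$. Its tail eigenvalues contribute at most $a$. By concavity, its top $j$ eigenvalues contribute at most $j\ln(1+\mathrm{head}_j(A_n)/(j\theta_n))$.

For (3), use (2) and take $A_t=C_t$, $j=k$ and $a=k/\varepsilon$. Here $\theta_n/\theta_1\le\rho$ and $\mathrm{head}_k(C_n)/(k\theta_n)\le\Delta/(\varepsilon\rho)$. This gives

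$$\mathcal G\le\frac k\varepsilon(1+\ln\rho)+k\ln(\rho+\Delta/\varepsilon),$$

and $\rho\le\Delta/\varepsilon$. ∎

## D Proof for Residual Sampling

**Proof of Theorem 1.** Fix $t$ and write $x=x_t$, $\theta=\theta_t$. Keeping $x$ subtracts $r_tr_t^\top/\|r_t\|^2$ from $Q_{t-1}$. Hence

$$\mathbb E[Q_t\mid S_{t-1}]=g(Q_{t-1}),\qquad g(Q)=Q-\frac{Qxx^\top Q}{\theta+x^\top Qx}.$$

For every PSD matrix $Q$ and vector $v$,

$$v^\top g(Q)v=\min_{a\in\mathbb R}\big\{(v-ax)^\top Q(v-ax)+\theta a^2\big\}.$$

This is a minimum of nondecreasing affine functions of $Q$. So $g$ is concave and nondecreasing in the PSD order.

Starting from $Q_0=I$, induction and monotonicity of the thresholds give $\mathbb E\,Q_{t-1}\preceq(I+C_{t-1}/\theta)^{-1}$. Jensen's inequality and the Sherman–Morrison formula complete the induction step:

$$\mathbb E\,Q_t\preceq g(\mathbb E\,Q_{t-1})\preceq g\big((I+C_{t-1}/\theta)^{-1}\big)=(I+C_t/\theta)^{-1}.$$

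By Lemma 1, the expected excess rank-$j$ error is at most $\sum_{i\le j}\lambda_i\theta/(\lambda_i+\theta)\le j\theta$.

Finally, $\mathbb E\,p_t=x^\top(\mathbb E\,Q_{t-1})x/\theta\le\ell_t$. By concavity, $x_t$ is kept with probability at most $\ell_t/(1+\ell_t)\le\ln(1+\ell_t)$. Summing over $t$ gives $\mathbb E|S_n|\le\mathcal G$. ∎

## E Proofs for Barrier Selection

Within step $t$ we write $N=N_{t-1}$ and drop the index from $\theta,r,p,q,\ell$. When $r\ne0$, let $u=r/\|r\|$ and $U=I-uu^\top$. If $x_t$ is kept, then $Q_t=UQ_{t-1}$ and $Q_tx_t=0$. Therefore

$$N_t=\begin{cases}N+rr^\top&\text{if }x_t\text{ is discarded},\\ UNU&\text{if }x_t\text{ is kept}.\end{cases} \tag{5}$$

### E.1 Proof of Theorem 2

Let $\Phi(N,\theta)=-\ln\det(I-N/\theta)$. This is nonnegative and nonincreasing in $\theta$ for $0\preceq N\prec\theta I$. Assume inductively that $N\prec\theta I$. A step with $r=0$ leaves $N$ unchanged, so suppose $r\neq0$.

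If $x_t$ is discarded, then $1-q>1/(1+\gamma p)$. By (F2), $N_t\prec\theta I$ and

$$\Phi(N_t,\theta)-\Phi(N,\theta)=-\ln(1-q)\le\ln(1+\gamma p). \tag{6}$$

If $x_t$ is kept, then $\|N_t\|\le\|N\|<\theta$. Since $u^\top(I-N/\theta)^{-1}u=q/p\ge1$, (F3) and the selection condition give

$$\Phi(N_t,\theta)-\Phi(N,\theta)=-\ln(q/p)\le\min\{0,\ \ln(1+\gamma p)-\ln\gamma\}. \tag{7}$$

This proves the invariant, and Lemma 1 gives the error bound. The potential starts at zero and does not increase when the threshold rises. Summing (6) and (7) therefore yields

$$|S_n|\ln\gamma\le\sum_t\ln(1+\gamma p_t). \tag{8}$$

It remains to compare $p$ with $\ell$. Put $w=r^\top(\theta I+N)^{-1}r$. The range of $Q_{t-1}$ contains $r$ and is invariant under $N$, so

$$w=\max_{z\in\operatorname{range}Q_{t-1}}\big\{2z^\top x_t-z^\top(\theta I+C_{t-1})z\big\}.$$

The maximum over all $z$ is $\ell$. Together with $N\preceq\theta I$, this gives

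$$p/2\le w\le\ell. \tag{9}$$

For $\gamma=e$, (8), (9) and Bernoulli's inequality give $|S_n|\le\sum_t\ln(1+2e\ell_t)\le2e\,\mathcal G$. ∎

### E.2 Proof of Corollary 1

Keep every column outside the current span until $k+\lceil k/\varepsilon\rceil$ columns have been kept, say at time $t_0$. Up to this time $N_t=0$, so $\mathrm{err}_{t,k}=\mathrm{OPT}_t$. If $t_0$ is never reached, we are done.

Afterwards, use the barrier rule with $\gamma=e$ and $\theta_t=\varepsilon\,\mathrm{OPT}_t/k$. The matrix $C_{t_0}$ has at least $k/\varepsilon$ nonzero tail eigenvalues, so $\theta_t\ge\sigma^2$. Since $N_{t_0}=0$, the proof of Theorem 2 applies from time $t_0+1$ and gives the accuracy claim.

No column is kept once $\theta_t>2\|X_n\|^2$. Indeed, in that case $N+rr^\top=Q_{t-1}C_tQ_{t-1}\prec\frac\theta2I$. For $r\ne0$, (F2) then gives $q<1$ and $q/(1-q)\le2p<\gamma p$, so the column is discarded.

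Apply Lemma 2 to the steps from $t_0+1$ to the last selection. Their information gain is at most the corresponding sum in (2), since the two differ by $L(C_{t_0},\theta_{t_0+1})\ge0$. Their thresholds lie in $[\sigma^2,2\|X_n\|^2]$. Thus

$$|S_n|\le k+\Big\lceil\frac k\varepsilon\Big\rceil+2e\Big[\frac k\varepsilon+\Big(\frac k\varepsilon+k\Big)\ln(2\kappa^2)+k\ln(1+\kappa^2)\Big].\qquad∎$$

### E.3 Proof of Theorem 3

**Step 1: accuracy.** By (F1), the thresholds (4) are nondecreasing, and $\mathrm{tail}_k(M_t)\ge\mathrm{tail}_k(P_{t-1}C_tP_{t-1})$. Theorem 2 and (1) give

$$\operatorname{tr}N_t\le\mathrm{OPT}_t+k\theta_t-\mathrm{tail}_k(M_t)\le\mathrm{OPT}_t+\varepsilon\tau_t\le(1+\varepsilon)\tau_t. \tag{10}$$

**Step 2: removing the linear term.** Let $\Psi(N,\theta)=\Phi(N,\theta)-\operatorname{tr}N/\theta$. The function $-\ln(1-y)-y$ is nonnegative and increasing on $[0,1)$. So $\Psi$ is nonnegative and nonincreasing in $\theta$.

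By (6), a discarded column raises $\Psi$ by at most $\gamma p-p=\eta p$.

For a kept column, put $b_t=u^\top Nu/\theta$ and $\bar p_t=\min\{p_t,1\}$. By (5), the trace of $N$ falls by $\theta b_t$. Since $\gamma\le2$, (7) shows that $\Psi$ changes by at most $b_t+2\bar p_t-\ln\gamma$. Summing,

$$|S_n|\ln\gamma\le\eta\sum_{t\notin S_n}p_t+\sum_{t\in S_n}(b_t+2\bar p_t). \tag{11}$$

Set $\tau_0=0$ and $1/\theta_{n+1}=0$. Two summations by parts, together with (10), give

$$\begin{aligned}
\sum_{t\notin S_n}p_t-\sum_{t\in S_n}b_t
&=\sum_t\frac{\operatorname{tr}N_t-\operatorname{tr}N_{t-1}}{\theta_t}
=\sum_t\operatorname{tr}N_t\Big(\frac1{\theta_t}-\frac1{\theta_{t+1}}\Big)\\
&\le(1+\varepsilon)\sum_t\frac{\tau_t-\tau_{t-1}}{\theta_t}
\le(1+\varepsilon)\frac k\varepsilon(1+\ln\rho).
\end{aligned}$$

The last step uses $\theta_t\ge\varepsilon\tau_t/k$. With $B=\sum_{t\in S_n}(b_t+\bar p_t)$, inequality (11) becomes

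$$|S_n|\ln\gamma\le\eta(1+\varepsilon)\frac k\varepsilon(1+\ln\rho)+2B. \tag{12}$$

**Step 3: bounding $B$.** Define $F_t(\theta)=L(C_t,\theta)-L(N_t,\theta)$. For a discarded column, (F2) and (9) give

$$F_t(\theta_t)-F_{t-1}(\theta_t)=\ln(1+\ell)-\ln(1+w)\ge0 .$$

For a kept column, use (F3), (9) and the inequality $(1+y)^{-1}\le1-y/2$ on $[0,1]$:

$$F_t(\theta_t)-F_{t-1}(\theta_t)=\ln(1+\ell)-\ln\big(u^\top(I+N/\theta)^{-1}u\big)\ge\ln\Big(1+\frac p2\Big)+\frac{b_t}2\ge\frac{\bar p_t+b_t}3 .$$

For $\theta\le\theta'\le\infty$, the function $y\mapsto\ln\frac{1+y/\theta}{1+y/\theta'}$ is concave and vanishes at zero. Summing the increments and applying (F4),

$$\frac B3\le\sum_t\big[F_t(\theta_t)-F_t(\theta_{t+1})\big]\le\sum_t\big[L(M_t,\theta_t)-L(M_t,\theta_{t+1})\big].$$

By (F1), $\mathrm{tail}_{k+1}(M_t)\le\mathrm{tail}_k(P_{t-1}C_tP_{t-1})\le k\theta_t$. Also, $\varepsilon\xi\le k\theta_t\le2\Delta\xi$. Lemma 2 with $j=k+1$ and $a=k$ now gives

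$$\frac B3\le k+(2k+1)\ln\frac{2\Delta}\varepsilon+(k+1)\ln\Big(1+\frac\Delta\varepsilon\Big)\le7k\ln\frac{2\Delta}\varepsilon .$$

**Step 4: conclusion.** Insert this in (12) and use $\eta/\ln(1+\eta)\le1+\eta/2$:

$$|S_n|\le\Big(1+\frac\eta2\Big)\Big[\frac k\varepsilon(1+\ln\rho)+k(1+\ln\rho)+\frac{42k}\eta\ln\frac{2\Delta}\varepsilon\Big].$$

Since $1+\ln\rho\le2\ln(2\Delta/\varepsilon)$ and $\eta\le1$, the claimed bound follows. ∎

### E.4 Reducing the Memory

Frequent Directions with $k+\lceil k/\varepsilon\rceil$ vectors deterministically maintains a PSD sketch $\widehat C_t$ such that

$$\widehat C_t\preceq\widehat C_{t-1}+x_tx_t^\top,\qquad 0\preceq C_t-\widehat C_t\preceq\tfrac\varepsilon k\,\mathrm{OPT}_t\,I$$

(Ghashami et al., 2016). Hence $\hat\tau_t=\max\{\xi,\operatorname{tr}C_t-\mathrm{head}_k(\widehat C_t)\}$ is nondecreasing and lies in $[\tau_t,2\tau_t]$.

Run the barrier rule with $\gamma=e$ and $\theta_t=\varepsilon\hat\tau_t/k$, replacing $N_t$ by $Q_t\widehat C_tQ_t$. Equation (5) becomes an upper bound in the PSD order. This can only lower $\Phi$, so (8) still holds. The true residual satisfies $N_t\prec2\theta_tI$, so (9) holds with $p/3$ in place of $p/2$. The rule therefore keeps at most $3e\,\mathcal G$ columns and has $\mathrm{err}_{t,k}\le\mathrm{OPT}_t+4\varepsilon\tau_t$. Lemma 2 bounds $\mathcal G$ as before, now with $\theta_n/\theta_1\le2\rho$.

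## F Proofs of the Lower Bounds

**Common construction.** Fix $\beta>1$ and integers $J\ge0$ and $H\ge1$. For $j=0,\dots,J$, set

$$W_j=\xi\beta^j/k,\qquad m_0=W_0,\qquad m_j=W_j-W_{j-1}\quad(j\ge1).$$

Block $j$ consists of $k$ groups of $H$ columns. Each column in group $g$ has the form

$$\sqrt{s_j/H}\;e_{gj}+\sqrt{\nu_j/H}\;f .$$

Here $e_{gj}$ is a coordinate vector shared by the group, and $f$ is a coordinate vector used nowhere else. The signal energies $s_j$ and noise energies $\nu_j$ are specified below.

Stream $j$ consists of blocks $0,\dots,j$, padded with zero columns to a common length. Let $c_{gi}$ be the number of columns kept from group $g$ of block $i$, and put $c_i=\frac1k\sum_gc_{gi}$. With the same random seed, these counts agree on all streams $j\ge i$. On stream $J$ we have $|S_n|=k\sum_ic_i$.

We use one distance formula. For orthonormal vectors $v,f_1,f_2,\dots$, the squared distance from $v$ to the span of the vectors $a_lv+b_lf_l$ is

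$$\min_y\Big\{\Big(1-\sum_ly_la_l\Big)^2+\sum_ly_l^2b_l^2\Big\}=\Big(1+\sum_la_l^2/b_l^2\Big)^{-1}. \tag{13}$$

### F.1 Proof of Theorem 4

Let $\delta=\varepsilon^{1/4}$. We may assume $\delta<1/5$. Take all the $e_{gj}$ distinct, and set

$$\beta=\frac1{1-\delta},\qquad J=\Big\lfloor\frac{\ln\Delta}{\ln\beta}\Big\rfloor,\qquad s_j=\delta^2W_j,\qquad \nu_j=m_j-s_j .$$

Then $m_j=\delta W_j$ for $j\ge1$, and $\nu_j\ge(1-\delta)m_j$ for all $j$. Stream $j$ has squared Frobenius norm $kW_j\le\Delta\xi$. Its allowed excess error is thus at most $\varepsilon kW_j$.

Fix stream $j$. Write $X$ for its matrix and $X^\circ$ for its signal part, so that $\|X-X^\circ\|^2\le W_J/H$. The singular values of $PX$ and $PX^\circ$ differ by at most $\|X-X^\circ\|$ and are at most $\sqrt{kW_J}$. We may therefore choose $H$ so large that, for every $j$ and every projector $P$,

$$\big|\mathrm{head}_k(PXX^\top P)-\mathrm{head}_k(PX^\circ X^{\circ\top}P)\big|\le\tfrac12\delta\varepsilon kW_0 . \tag{14}$$

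Let $P$ be the final projector of the algorithm. Different groups use disjoint coordinates. By (13), the nonzero eigenvalues of $PX^\circ X^{\circ\top}P$ are therefore among the numbers

$$s_i(1-D_{gi}),\qquad D_{gi}=(1+c_{gi}s_i/\nu_i)^{-1}.$$

Those with $i<j$ are at most $(1-\delta)s_j$. So the $k$ largest sum to at most $\sum_gs_j(1-\min\{D_{gj},\delta\})$, whereas $\mathrm{head}_k(X^\circ X^{\circ\top})=ks_j$. Applying (14) to $P$ and to $I$ gives

$$\mathrm{err}_{n,k}-\mathrm{OPT}_n\ge\sum_gs_j\min\{D_{gj},\delta\}-\delta\varepsilon kW_0 .$$

Since $\delta s_j=\varepsilon W_j/\delta$, we have

$$s_j\min\{D_{gj},\delta\}\ge\frac{s_j}{1/D_{gj}+1/\delta}\ge\Big(\frac{c_{gj}}{\nu_j}+\frac{2\delta}{\varepsilon W_j}\Big)^{-1}.$$

The right side is convex in $c_{gj}$. Averaging over $g$ and the random seed, accuracy forces

$$\frac{\mathbb E\,c_j}{\nu_j}+\frac{2\delta}{\varepsilon W_j}\ge\frac1{(1+\delta)\varepsilon W_j},\qquad\text{so}\qquad \mathbb E\,c_j\ge(1-4\delta)\frac{m_j}{\varepsilon W_j}.$$

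Finally, $\ln\beta\le\delta/(1-\delta)$ gives $\sum_jm_j/W_j=1+J\delta\ge(1-\delta)(1+\ln\Delta)$. Summing over $j$ proves the theorem. ∎

### F.2 Proof of Theorem 5

Now all blocks share the same $k$ distinct signal directions, $e_{gj}=e_g$. Put $\Gamma=(1+\ln\rho)/\varepsilon$ and

$$J=\Big\lceil\frac{\ln\rho}\delta\Big\rceil,\qquad \beta=\rho^{1/J},\qquad \nu_j=m_j,\qquad s_j=m_j\delta^{-(j+1)},\qquad H=\Big\lceil\frac{2\Gamma}{\delta^2\varepsilon}\Big\rceil .$$

If $\rho=1$, there is a single block and $\beta$ is irrelevant.

**The streams are admissible.** Projecting onto $e_1,\dots,e_k$ shows that stream $j$ has $\mathrm{OPT}_n\le\tau_n\le kW_j\le\rho\xi$. Also $\Delta\le2\rho\,\delta^{-(J+1)}$, which gives $\ln\Delta\le\frac2\delta\ln(\frac1\delta)(1+\ln\rho)$.

**The error on stream $j$.** By (13), the squared distance from $e_g$ to the selected span is

$$D_g=\Big(1+\sum_{i\le j}c_{gi}\,\delta^{-(i+1)}\Big)^{-1}.$$

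The private coordinate of a discarded column is orthogonal to both the selected span and $e_g$. Hence

$$\mathrm{proj}_n=\sum_g\sum_{i\le j}\Big(1-\frac{c_{gi}}H\Big)(m_i+s_iD_g).$$

Define $Z_j=\delta^{j+1}+\sum_{i\le j}c_i\delta^{j-i}$. Using $c_{gi}s_iD_g\le m_i$ and Jensen's inequality over $g$,

$$\frac{\mathrm{proj}_n}k\ge W_j+\frac{m_j}{Z_j}-\frac{W_j}H\Big(1+\sum_{i\le j}c_i\Big). \tag{15}$$

Accuracy implies that the left side is at most $(1+\varepsilon)W_j$.

**Counting.** We may assume $\pi>5\delta$ and $\mathbb E\sum_ic_i\le\Gamma$, since otherwise there is nothing to prove. Note that $(1+\Gamma/\delta)/H\le\delta\varepsilon$.

If accuracy holds in expectation, (15) and Jensen's inequality give $\mathbb E\,Z_j\ge m_j/((1+\delta)\varepsilon W_j)$. Suppose instead that it holds with probability $\pi$. By Markov's inequality, it then holds together with $\sum_{i\le j}c_i\le\Gamma/\delta$ with probability at least $\pi-\delta$. On that event, (15) gives $Z_j\ge m_j/((1+\delta)\varepsilon W_j)$. In both cases,

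$$\mathbb E\,Z_j\ge\frac{\pi-\delta}{1+\delta}\cdot\frac{m_j}{\varepsilon W_j}.$$

We have $\sum_jZ_j\le(\delta+\sum_ic_i)/(1-\delta)$. Since $\ln\beta\le\delta$, we also have $\sum_jm_j/W_j=1+J(1-1/\beta)\ge(1-\delta/2)(1+\ln\rho)$. Therefore

$$\mathbb E\sum_ic_i\ge\frac{(\pi-\delta)(1-\delta)(1-\delta/2)}{1+\delta}\,\Gamma-\delta\ge(\pi-5\delta)\,\Gamma .$$

This proves the first claim.

**The condition number.** Take $\delta=1/10$, $\pi\ge2/3$ and $\rho\ge e$. The lower bound is then at least $\frac k{6\varepsilon}(1+\ln\rho)$. We have $\ln\beta\ge1/11$, so every $m_j$ is at least $W_0/11$. The private coordinates then give $\sigma^2\ge W_0/(11H)$. The columns belonging to different $g$ are orthogonal and carry equal total energy, so $\|X_n\|^2\le\|X_n\|_F^2/k\le\Delta W_0$.

The squared online condition number of each stream is thus at most $11H\Delta$. This is at most $\varepsilon^{-2}e^{2c(1+\ln\rho)}$ for an absolute constant $c$. Given $\kappa\ge e^{2c}/\varepsilon$, choose $\rho\ge e$ with $c(1+\ln\rho)=\ln(\varepsilon\kappa)$. The streams then have online condition number at most $\kappa$ and require at least $\frac{k}{6c\,\varepsilon}\ln(\varepsilon\kappa)$ columns in expectation. ∎
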